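\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf The range of validity of the short-memory approximation for the Little-Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The signal-to-noise analysis of the Little-Hopfield model is known to be a short-memory approximation to the exact dynamics that gives the correct overlap for three time steps. Here its error is bounded for all times, and the temperature at which the memory ceases to be short is located. At small loading $\alpha$ this temperature is $\exp[-(1+o(1))/2\alpha]$. Above it, during retrieval, the response decays exponentially and keeping $k$ steps of memory causes an error $O(\alpha^2\lambda^k)$, with $\lambda<1$, uniformly in time. The order $\alpha^2$ is optimal and its coefficient is calculated. A finite network follows the exact dynamics for a time exponential in its size. Below the threshold, every truncation misses a fixed amount of response, although the pattern is still retrieved. This last result follows from an explicit inequality valid for every loading and every initial overlap.
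\end{abstract}

\section{Introduction}

Two kinds of theory are in use for the parallel dynamics of networks that store extensively many patterns. The generating functional analysis (GFA) reduces the network to one neuron coupled to its entire past \cite{GDM87,HBFKS89,C01}. The signal-to-noise analysis (SNA) leads to simpler recursions between successive time steps \cite{AM88,O95,PZ91,BJS98}. Boll\'e, Busquets Blanco and Verbeiren \cite{BBV} related the two. They derived a recursion for the effective local field of the GFA, and showed that the SNA is what remains of it when only the response to the latest field is kept. The overlap is then correct for three steps. For later times they found numerically that the SNA is accurate in retrieval and poor in the spin-glass regime. They motivated the approximation by a fast decay of the response.

Since then the GFA has become a theorem for any fixed number of steps, through the theory of approximate message passing \cite{CCM21,WZF}. There are also error bounds for a number of steps that grows slowly with the system size \cite{Han}. The long-time behaviour of such mean-field equations has been established for Langevin dynamics of spin glasses at high temperature or under an assumption of rapid mixing \cite{DGM07,FMWW26}. These results do not cover retrieval, which takes place in one of many metastable states. On physical grounds one expects long memory to set in at the de Almeida-Thouless instability \cite{AT78,SZ82}; see \cite{K26} for a recent derivation in the context of synchronous updating. For the retrieval states, the replica method places this instability at a temperature of exponential order $e^{-1/2\alpha}$ \cite{AGS87}. We know of no earlier bound on the error of the SNA that holds for all times, and of no proof that the response in retrieval does or does not decay.

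The purpose of this work is to settle both questions at small loading. We bound the error of the SNA, and of all higher truncations, uniformly in time. We find its leading term, and we transfer the bound to finite networks over exponentially long times. We then prove that the memory is long at low temperature. The two temperature ranges meet, to leading exponential order, at the value given by the replica method.

Section 2 describes the model and states the results. Section 3 treats the accuracy of the truncations in retrieval, and Section 4 treats finite networks. Section 5 proves that the memory is long at low temperature. Section 6 lists what remains open.

\section{Effective dynamics of the Little-Hopfield model}

\subsection{The model}

The network has $N$ spins and $p=\lfloor\alpha N\rfloor$ patterns with independent uniform entries $\xi_i^\nu=\pm1$. The couplings are $J_{ij}=N^{-1}\sum_\nu\xi_i^\nu\xi_j^\nu$ for $i\ne j$, and $J_{ii}=0$. At temperature $T=1/\beta>0$ all spins are updated at once by
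\[
 \sigma_i(t+1)=\sgn\big(h_i(t)+T\gamma_i(t)\big),\qquad h_i(t)=\sum_jJ_{ij}\sigma_j(t),
\]
where the $\gamma_i(t)$ are independent with density $\frac12\sech^2\gamma$. Thus $\sigma_i(t+1)$ has conditional mean $\tanh\beta h_i(t)$. By a change of signs we take the condensed pattern to be $\one=(1,\dots,1)$. The $\sigma_i(0)$ are independent of each other and of the other patterns, with mean $m_0\in[0,1]$. The overlap is $m_N(t)=N^{-1}\sum_i\sigma_i(t)$.

We use standard bounds on the couplings. With probability tending to one,
\begin{equation}\label{J1}
 \|J\|\le1+3\sqrt\alpha,\qquad \max_{i,j}|J_{ij}|\le N^{-1/3}.
\end{equation}
Let $\alpha\le1$ and fix $r\in(0,1)$. With probability tending to one, for all sets $B,B'$ of at most $rN$ sites and all $i$,
\begin{equation}\label{J2}
 \|J_{BB'}\|^2\le Ar\ln\frac er,\qquad
 \|J_{\cdot B}\|^2\le A\Big(\alpha+\sqrt{r\ln\frac er}\Big),\qquad
 \sum_jJ_{ij}^2\le A\alpha ,
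\end{equation}
with an absolute constant $A$. The first bound is the restricted isometry estimate, obtained from \cite[Theorem 5.39]{V12} by a union bound. The other two follow from $\|\tilde J_{\cdot B}\|^2\le\|\tilde J\|\,\|\tilde J_{BB}\|$ for the positive semidefinite matrix $\tilde J=J+(p/N)I$.

\subsection{The effective local field}

The effective neuron starts from a spin $\sigma(0)$ of mean $m_0$ and evolves by $\sigma(t+1)=\sgn(h(t)+T\gamma(t))$. Its field obeys the recursion of \cite{BBV},
\[
 h(t)=m(t)+\sum_{s<t}G(t,s)\,[h(s)-m(s)+\alpha\sigma(s)]+\sqrt\alpha\,\phi(t).
\]
With $K=(I-G)^{-1}$ and $R=K-I$ this reads
\begin{equation}\label{h}
 h(t)=m(t)+\alpha(R\sigma)(t)+\sqrt\alpha\,\eta(t),\qquad \eta=K\phi .
\end{equation}
Here $\phi$ is a centred Gaussian process with covariance $C$, independent of $\sigma(0)$ and $\gamma$, and
\begin{equation}\label{op}
 m(t)=\E\sigma(t),\qquad C(t,s)=\E\sigma(t)\sigma(s),\qquad
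 G(t,s)=\frac{\partial\,\E\sigma(t)}{\partial\theta(s)} .
\end{equation}
The source $\theta(s)$ is added to $h(s)$ in (\ref{h}), with $m,R,C$ held fixed. These equations are solved by induction on $t$. Since $h(t-1)$ does not contain $\sigma(t-1)$, we have $G(t,t-2)=0$.

The following statement for fixed times is essentially known. We include its reduction to \cite{WZF}, which follows the method of \cite{CCM21}.

\begin{proposition}\label{fixed}
For fixed $\alpha,T>0$ and $t$, the empirical distribution of $(\sigma_i(s),h_i(s))_{s\le t}$ converges in probability, in the Wasserstein distance $W_2$, to the law of $(\sigma(s),h(s))_{s\le t}$.
\end{proposition}

\begin{proof}
Let $\Xi$ be the $N\times(p-1)$ matrix with entries $\xi_i^\nu/\sqrt N$, $\nu>1$. In our normalization, \cite[Theorem 2.21]{WZF} concerns the iteration
\[
 z_t=\Xi^\top u_t-\sum_{s<t}b_{ts}v_s,\qquad y_t=\Xi v_t-\sum_{s\le t}a_{ts}u_s .
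\]
Coordinatewise, $v_t$ is a Lipschitz function of $z_0,\dots,z_t$, and $u_{t+1}$ is a Lipschitz function of $y_0,\dots,y_t$ and of side information. The side information includes $u_0$, is independent of $\Xi$, and has i.i.d.\ rows with an exponential moment. Let $\bar v,\bar u$ be the same functions of centred Gaussian processes $\bar z,\bar y$, independent of the side information, with covariances $\E\bar u_t\bar u_s$ and $\alpha\E\bar v_t\bar v_s$. Suppose these are nonsingular, that $b_{ts}=\E\,\partial\bar u_t/\partial\bar y_s$ and that $a_{ts}=\alpha\E\,\partial\bar v_t/\partial\bar z_s$. The theorem states that the rows of $y$ and the side information then converge empirically, in $W_2$, to $\bar y$ and the side information.

Replace $\sgn x$ in the effective dynamics by $g_\iota(x)=\max(-1,\min(1,x/\iota))$, and mark the resulting quantities by $\iota$. Take
\[
 u_0=\sigma(0),\quad v=K^\iota z,\quad
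 u_{t+1}=g_\iota\big(m^\iota(t)+\alpha(R^\iota u)_t+y_t+T\gamma(t)\big).
\]
Then $b=G^\iota$ and $a=\alpha K^\iota$. The covariances are nonsingular because each step uses fresh thermal noise. Moreover $\Xi^\top u_t=v_t$, so $Ju_t$ equals $m^\iota(t)\one+\alpha(R^\iota u)_t+y_t$ up to a vector of norm $o(\sqrt N)$. Hence $(u,Ju)$ converges empirically to the smoothed effective process.

As $\iota\to0$ this process converges to (\ref{h}). This follows by induction on $t$, using the identity $G(t,s)=2\beta\E[\sigma(t)\tanh\gamma(s)]$, which holds for both processes by partial integration. Finally, suppose $|\sigma(t)-u_t|^2\le(e_t+o(1))N$ in probability. For $x>0$, the spin $\sigma_i(t+1)$ can differ from $u_{t+1,i}$ only if the two fields differ by more than $x$, or the argument of $g_\iota$ has modulus at most $\iota+x$. So we may take $e_{t+1}=4\beta(\iota+x)+4(1+3\sqrt\alpha)^2e_t/x^2$. Optimizing in $x$ gives, by induction, $e_t\to0$ as $\iota\to0$.
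\end{proof}

For a function $F$ of finitely many spins, let $F^{v\pm}$ be its value when $\sigma(v+1)$ is set to $\pm1$ and the later spins are recomputed with the same noise. Put
\[
 \Gamma_vF=\tfrac\beta2\sech^2(\beta h(v))\,(F^{v+}-F^{v-}),\qquad
 \zeta(v)=\sigma(v+1)-\tanh\beta h(v).
\]
Averaging over $\gamma(v)$ alone gives, for any bounded $\psi$ that does not depend on $\gamma(v)$,
\begin{equation}\label{pivot}
 \frac{\partial\,\E F}{\partial\theta(v)}=\E\,\Gamma_vF,\qquad
 \E[\psi\,\Gamma_vF]=\beta\,\E[\psi F\zeta(v)] .
\end{equation}

\begin{lemma}\label{pos}
All entries of $m,C,G,R$ are nonnegative. Each $\sigma(t)$ is a nondecreasing function of $\sigma(0),\phi,\gamma$, and $0\le\Gamma_v\sigma(t)\le\beta$.
\end{lemma}

\begin{proof}
Suppose the entries are nonnegative up to time $t$. By (\ref{h}), $\sigma(t+1)$ is nondecreasing in the noises, in $m$ and in each earlier spin. This gives the claims on $\Gamma$, $G$ and $R=\sum_{n\ge1}G^n$ at time $t+1$. Comparison with the sign-symmetric process in which $m$ and $m_0$ are set to zero gives $m(t+1)\ge0$. Gaussian variables with nonnegative covariances are associated, meaning that nondecreasing functions of them are nonnegatively correlated \cite{P82}. This remains true when independent variables are adjoined. Hence $C(t+1,s)\ge m(t+1)m(s)\ge0$.
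\end{proof}

\subsection{Short-memory approximations}

The approximation of order $k\ge1$ is obtained by setting $G(t,s)=0$ for $t-s>k$ in (\ref{op}) and solving the equations self-consistently. We write $m^{(k)},C^{(k)},G^{(k)}$ for its solution. Orders $1$ and $2$ coincide, and they are the SNA as identified in \cite{BBV}. For higher orders, \cite{BBV} suggests moving the retained responses to lag one, whereas we leave them at their own lags. The exact response beyond lag $k$ is
\[
 \Delta_k(t)=\sum_{s<t-k}G(t,s).
\]
We call the memory \emph{short} if $\sup_t\Delta_k(t)\to0$ as $k\to\infty$, and \emph{long} otherwise.

At $\alpha=0$ the overlap and the one-step response are
\[
 \mu_0=m_0,\qquad \mu_{t+1}=\tanh\beta\mu_t,\qquad \chi_t=\beta\sech^2\beta\mu_t .
\]
For $T<1$ and $m_0>0$ they tend to the positive root $\mu$ of $\mu=\tanh\beta\mu$ and to $\chi=\beta(1-\mu^2)<1$. The function $\chi(T)$ is continuous and vanishes as $T\to0$.

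\begin{theorem}\label{short}
Fix $m_0\in(0,1]$, $\varepsilon\in(0,1)$, $T_1\in(0,1)$ and $\lambda$ with $\sup_{T\le T_1}\chi(T)<\lambda<1$. There are $\alpha_0,A>0$ such that the following holds whenever
\[
 0<\alpha\le\alpha_0,\qquad e^{-(1-\varepsilon)/2\alpha}\le T\le T_1 .
\]
\begin{itemize}
\item[(a)] For all $k\ge1$ and all $t,s$,
\[
 \Delta_k(t)\le A\alpha\lambda^k,\qquad
 |m^{(k)}(t)-m(t)|+|C^{(k)}(t,s)-C(t,s)|\le A\alpha^2\lambda^k .
\]
\item[(b)] For every $x>0$ there is $c>0$, which may depend on $\alpha$ and $T$, such that
\[
 \lim_{N\to\infty}\Prob\Big(\max_{t\le e^{cN}}|m_N(t)-m(t)|>x\Big)=0 .
\]
\end{itemize}
\end{theorem}

The order $\alpha^2$ cannot be improved. At long times every truncation overestimates the overlap by a term of this order.

\begin{theorem}\label{sharp}
Fix $m_0\in(0,1]$, $T\in(0,1)$ and $k\ge2$. As $\alpha\to0$,
\[
 \limsup_{t\to\infty}|m^{(k)}(t)-m(t)-c_k\alpha^2|=O(\alpha^3),
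\]
where
\[
 c_k=\frac{\mu\chi^{k+2}}{1-\chi}\left[\frac{2\beta-1-\chi}{(1-\chi)^4}+\frac{2\chi^{k+2}}{(1-\chi^2)^3}\right]>0 .
\]
\end{theorem}

The exponent in the lower limit on $T$ cannot be improved either.

\begin{theorem}\label{long}
Let $\alpha>0$, $m_0\in[0,1]$ and $0<T<\sqrt\alpha$. Put
\[
 \nu=\frac T{\sqrt\alpha},\qquad
 \varrho=\sqrt{\frac2{\pi e}}\,\exp\Big(-\frac{(1+\sqrt\alpha+T)^2}{2\alpha}\Big).
\]
Then for every $k$,
\[
 \limsup_{t\to\infty}\Delta_k(t)\ \ge\ \frac23\,
 \frac{\varrho-\nu\big(2+\sqrt{2\ln(1/\nu)}\big)}{1+\sqrt\alpha}-\frac{2T}\alpha .
\]
In particular, for every $\alpha$ the memory is long at all sufficiently low $T>0$. For fixed $\varepsilon>0$ and small $\alpha$, the right-hand side is at least $\varrho/2$ whenever $T\le e^{-(1+\varepsilon)/2\alpha}$.
\end{theorem}

\section{Accuracy in retrieval}

In this section $A$ denotes constants that do not depend on $\alpha,T,k$ or time. For a lower triangular array $b$ and $0<\lambda\le1$ we use the submultiplicative norm
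\[
 \|b\|_\lambda=\sup_t\sum_s|b(t,s)|\lambda^{s-t}.
\]
Thus $\|b\|_1$ is the largest absolute row sum.

\subsection{A spin with weak self-interaction}

Let $R^\circ$ be $R$ with its column $s=0$ set to zero. Given $\sigma(0)$ and $\phi$, the spin $\sigma(t+1)$ has conditional mean $\tanh\big(x(t)+\sum_{1\le s<t}b(t,s)\sigma(s)\big)$, where
\begin{equation}\label{xb}
 x(t)=\beta\big[m(t)+\alpha R(t,0)\sigma(0)+\sqrt\alpha\,\eta(t)\big],\qquad b=\alpha\beta R^\circ .
\end{equation}
We first regard $x$ and $b$ as free parameters. Write the thermal averages of $\sigma(t+1)$ and of $\sigma(t+1)\sigma(s+1)$, $s<t$, as
\[
 F_t=\tanh x(t)+\Phi_t,\qquad F_{t,s}=\tanh x(t)\tanh x(s)+\Phi_{t,s}.
\]
Put $S_t=\sech^2x(t)$, $S_{t,0}=S_t$, and $S_{t,s}=S_t+S_s$ for $s\ge1$. With $\partial_u=\partial/\partial x(u)$, define for a function $F$ of $x(0),\dots,x(t)$
\[
 [F]_{\lambda,S}=\sum_{n=0}^3\ \sum_{u_1,\dots,u_n\le t}\lambda^{\min(t,u_1,\dots,u_n)-t}\,
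 \sup_x\frac{|\partial_{u_1}\cdots\partial_{u_n}F|}{S}.
\]

\begin{lemma}\label{chain}
The functions $\Phi_t,\Phi_{t,s}$ vanish at $b=0$ and extend holomorphically to complex $b$ with $\|b\|_\lambda<\lambda/10$. There $[\Phi_t]_{\lambda,S_t}$ and $[\Phi_{t,s}]_{1,S_{t,s}}$ are bounded by an absolute constant.
\end{lemma}

\begin{proof}
Replace $x$ by $x+y$. Consider series in the $y(u)$ and the spins whose coefficients are bounded functions of $x$. Assign the index $u$ to both $y(u)$ and $\sigma(u+1)$. A monomial with $j$ spins, degree $n$ in $y$ and earliest index $u\le t$ gets the weight $2^j5^{-n}\lambda^{u-t}$. The constant monomial gets weight one. Let $|\cdot|_t$ be the weighted sum of the sup norms of the coefficients. This norm is submultiplicative.

The series $Z_u=y(u)+\sum_sb(u,s)\sigma(s)$ has $|Z_u|_u\le\frac15+2\lambda^{-1}\|b\|_\lambda\le\frac25$. We use
\begin{equation}\label{add}
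 \tanh(x+z)=\tanh x+\sech^2x\,\frac{\tanh z}{1+\tanh x\tanh z}.
\end{equation}
The Taylor coefficients in $z$ of the fraction are dominated, uniformly in $x$, by those of $\tan z/(1-\tan z)$, which is below one at $z=\frac25$. So for $z=Z_u$ the fraction has norm at most one, and $|\tanh(x(u)+Z_u)|_u\le2$.

Averaging over the latest spin $\sigma(u+1)$ replaces it by $\tanh(x(u)+Z_u)$. This does not increase $|\cdot|_t$. Indeed, the spin carried a factor $2$, and earliest indices $u',u''\le u$ satisfy $\lambda^{\min(u',u'')-t}\le\lambda^{u'-t}\lambda^{u''-u}$.

By (\ref{add}), $\tanh(x(t)+Z_t)-\tanh(x(t)+y(t))$ is $S_t$ times a series of norm at most $2$. Averaging over all spins, latest first, shows the same for $\Phi_t(x+y)$. Reading off the Taylor coefficients in $y$ gives $[\Phi_t]_{\lambda,S_t}\le2\cdot3!\cdot5^3$. Next, $\Phi_{t,s}(x+y)$ is the average of the same difference multiplied by $\sigma(s+1)$, plus $\tanh(x(t)+y(t))\,\Phi_s(x+y)$. With $\lambda=1$ these are $S_t$ and $S_s$ times series of norm at most $4$, and $\Phi_0=0$. All series converge uniformly in $b$, which gives holomorphy.
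\end{proof}

For $\|b\|_\lambda\le\lambda/20$, Cauchy's estimates now give
\begin{equation}\label{cauchy}
 [\Phi_t]_{\lambda,S_t}\le A\|b\|_\lambda,\qquad
 [\partial_{b'}\Phi_t]_{1,S_t}+[\partial_{b'}\Phi_{t,s}]_{1,S_{t,s}}\le A\|b'\|_1 ,
\end{equation}
where $\partial_{b'}$ is the derivative in $b$ along $b'$. In the norm $[\,\cdot\,]_{1,S_t}$ they also give
\begin{equation}\label{lin}
 \Phi_t=S_t\sum_{1\le s<t}b(t,s)\tanh x(s-1)+O(\|b\|_1^2).
\end{equation}
This expansion may be differentiated along $b'$, with remainder $O(\|b\|_1\|b'\|_1)$.

\subsection{Bounds valid at all times}

From now until the end of Section 4, the parameters are those of Theorem \ref{short} unless stated otherwise, and $\delta=\varepsilon/2$. By \emph{data} we mean a triple $(m,R,C)$ with $m(0)=m_0$, $R$ strictly lower triangular, and $C$ positive semidefinite with unit diagonal. Data define a process through (\ref{h}), whether or not they are self-consistent.

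Let $G_0$ have the entries $G_0(t+1,t)=\chi_t$ and no others. Let $K_0=I+R_0=(I-G_0)^{-1}$, so that $R_0(t,s)=\chi_s\cdots\chi_{t-1}$. Fix $\iota\in(0,\frac1{10})$ with $(1-3\iota)^2/(1+\iota)^2\ge1-\varepsilon/4$. We shall choose a small $T_0$ first and $\alpha_0$ afterwards. The constants in the case $T\le T_0$ do not depend on $T_0$. Data are \emph{admissible} if
\begin{align*}
 &\sup_{t\ge1}|m(t)-1|\le\iota,\quad \|R\|_\lambda\le\iota,\quad \|R^\circ\|_\lambda\le T &&\text{when }T\le T_0,\\
 &\sup_t|m(t)-\mu_t|\le\sqrt\alpha,\quad \|R-R_0\|_\lambda\le\sqrt\alpha &&\text{when }T>T_0 .
\end{align*}
The admissible data form a convex set.

\begin{lemma}\label{apriori}
There are numbers $\bar\chi_t$ with $\bar\chi_s\cdots\bar\chi_{t-1}\le A\lambda^{t-s}$ such that all admissible data satisfy
\begin{equation}\label{adm}
 \|R\|_\lambda\le A,\quad \|b\|_\lambda\le A\alpha,\quad \beta\E S_t\le\bar\chi_t,\quad
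 \E S_t\le AT^{2+\delta}\ \ (t\ge1).
\end{equation}
The exact solution and the solutions of all orders $k$ are admissible.
\end{lemma}

\begin{proof}
The untruncated response of the process is $\tilde G(t+1,s)=\beta\E\,\partial_sF_t$. If $\|b\|_\lambda\le A\alpha$, then (\ref{cauchy}) gives
\begin{equation}\label{row}
 |\tilde G(t+1,t)-\beta\E S_t|+\sum_{s<t}|\tilde G(t+1,s)|\lambda^{s-t}\le A\alpha\beta\,\E S_t .
\end{equation}
Quantities at time $t+1$ depend only on the data up to time $t$, so the admissibility of a solution can be proved by induction.

Let $T\le T_0$ and $t\ge1$. Given $\sigma(0)$, the variable $Tx(t)$ is Gaussian with mean at least $1-2\iota$ and standard deviation between $(1-\iota)\sqrt\alpha$ and $(1+\iota)\sqrt\alpha$. Also $T^{1+\delta}\ge e^{-(1-\varepsilon/2)/2\alpha}$. Hence, for small $\alpha$,
\begin{equation}\label{dens}
 \Prob(Tx(t)\le\iota)\le T^{1+\delta},\qquad
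 \text{the density of $Tx(t)$ on $(-\infty,\iota]$ is at most }T^{1+\delta}.
\end{equation}
It follows that $\E S_t\le2T^{2+\delta}+4e^{-2\beta\iota}\le3T^{2+\delta}$. Splitting at $m_0/2$ in the same way shows that $\beta\E S_0\to0$ as $\alpha,T\to0$. This proves (\ref{adm}) with $\bar\chi_t=\lambda$.

By (\ref{row}), the next row of $G$ has weighted sum at most $\iota/2$ if it is row $1$, and at most $AT^{1+\delta}\le T/2$ otherwise. The Neumann series for $R$ and $R^\circ$ then reproduce the required bounds. Finally, $h(t)\ge\min(m_0,1-\iota)-\alpha\iota+\sqrt\alpha\,\eta(t)$, so $m(t+1)\ge1-\iota$ for small $T_0$ and $\alpha$.

Let $T>T_0$. By Dini's theorem $\mu_t\to\mu$ uniformly on $[T_0,T_1]$. So there is $\lambda'<\lambda$ with $\chi_t\le\lambda'$ from some fixed time on, and $\|R_0\|_\lambda\le A$. Now $x(t)$ is $\beta m(t)+O(\alpha)$ plus a centred Gaussian of variance $O(\alpha)$. Hence $\E S_t=\sech^2\beta m(t)+O(\alpha)$, and (\ref{adm}) holds with $\bar\chi_t=\chi_t+A\sqrt\alpha$. Similarly, a solution that is admissible up to time $t$ has $m(t+1)=\tanh\beta m(t)+O(\alpha)$, so that
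\[
 |m(t+1)-\mu_{t+1}|\le\bar\chi_t|m(t)-\mu_t|+A\alpha .
\]
Iterating this and using (\ref{row}), we obtain, up to time $t+1$,
\begin{equation}\label{close}
 \sup_s|m(s)-\mu_s|+\|G-G_0\|_\lambda+\|R-R_0\|_\lambda\le A\alpha .
\end{equation}
This closes the induction for small $\alpha$.
\end{proof}

By (\ref{adm}) and (\ref{row}), the untruncated response of any of these solutions satisfies
\begin{equation}\label{tail}
 \beta\sum_{s<t-k}|\tilde G(t,s)|\le A\alpha\lambda^k .
\end{equation}
For the exact solution this is the first bound in Theorem \ref{short}(a).

\subsection{The error of a truncation}

Interpolate linearly, with parameter $\tau\in[0,1]$, from the data of order $k$ to the exact data. A dot denotes the exact quantity minus that of order $k$. Restrict all times to an arbitrary finite interval starting at $0$, and put
\[
 U=\beta\max|\dot m|,\qquad V=\beta\|\dot G\|_1,\qquad W=\beta^2\max|\dot C| .
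\]
The identity $\dot R=K\dot GK^{(k)}$ gives $\beta\|\dot R\|_1\le AV$. For a smooth function $F(x,b)$, Gaussian interpolation in (\ref{xb}) gives
\begin{align}
 \frac{d}{d\tau}\E F={}&\beta\sum_u\E\big[\partial_uF\,(\dot m(u)+\alpha\dot R(u,0)\sigma(0))\big]+\E\,\partial_{\dot b}F\nonumber\\
 &+\frac{\alpha\beta^2}2\sum_{u,v}(K\dot CK^\top)(u,v)\,\E\,\partial_u\partial_vF+X,\label{interp}\\
 X={}&\sqrt\alpha\,\beta\sum_u\E\big[\partial_uF\,(\dot R\phi)(u)\big]
 =\alpha\beta^2\sum_{u,v}(\dot RCK^\top)(u,v)\,\E\,\partial_u\partial_vF.\nonumber
\end{align}
Undotted quantities here are the interpolated ones.

The two solutions agree up to time $1$. We therefore apply (\ref{interp}), for $t\ge1$, to $F_t$, $\sigma(0)F_t$, $F_{t,s}$ and $\sum_s\pm\partial_sF_t$ with arbitrary signs. By Lemma \ref{chain}, with $S=S_t$ or $S_{t,s}$,
\[
 \sum_u\sup_x\frac{|\partial_uF|}S+\sum_{u,v}\sup_x\frac{|\partial_u\partial_vF|}S\le A,\qquad
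 |\partial_{\dot b}F|\le AS\alpha V .
\]
For $F_{t,0}$ the terms $\partial_0$ and $\partial_0^2$ must be left out of these sums. They do not occur in (\ref{interp}), because $\dot m(0)$, $\dot R(0,\cdot)$ and $\dot C(0,0)$ vanish.

We have $\E S\le AT^{2+\delta}$. The second form of $X$ gives $|X|\le AT^2\alpha\beta V$. In the first form, H\"older's inequality and $S\le2$ give
\[
 \E[S|(\dot R\phi)(u)|]\le A(\E S)^{2/(2+\delta)}\|\dot R\|_1 ,
\]
so that $|X|\le AT^2\sqrt\alpha\,V$. Therefore
\begin{equation}\label{key}
 \Big|\frac d{d\tau}\E F\Big|\le AT^2\big[U+\alpha W+\min(\sqrt\alpha,\alpha\beta)V\big].
\end{equation}

Apply this to the correlations and responses, and add the truncated part (\ref{tail}). The result is $V+W\le A(U+\alpha W+\sqrt\alpha\,V+\alpha\lambda^k)$. For small $\alpha$ it follows that
\begin{equation}\label{VW}
 V+W\le A(U+\alpha\lambda^k).
\end{equation}
For $F=F_t$, (\ref{cauchy}) shows that the terms in $\dot m$ equal $\beta\E S_t\,\dot m(t)+O(T^2\alpha U)$. Using the second bound on $X$, we get
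\[
 \beta|\dot m(t+1)|\le\bar\chi_t\,\beta|\dot m(t)|+A\alpha(U+V+W),
\]
and hence $U\le A\alpha(U+V+W)$. Together with (\ref{VW}) this yields
\[
 U\le A\alpha^2\lambda^k,\qquad V+W\le A\alpha\lambda^k .
\]
The right-hand side of (\ref{key}) is now at most $AT\alpha^2\lambda^k$. The constants do not depend on the time interval, so Theorem \ref{short}(a) is proved.

\subsection{The leading term}

We prove Theorem \ref{sharp}. Take $T_1=T$ and $T_0<T$. All error terms below are uniform in time. By (\ref{close}) and Lemma \ref{chain}, both solutions have $C=C_0+O(\alpha)$, where $C_0(t,s)=\mu_t\mu_s$ for $t\ne s$ and $C_0(t,t)=1$.

By the last estimate of Section 3.3, their untruncated responses differ by $O(\alpha^2)$ in $\|\cdot\|_1$. By (\ref{lin}), the entries with lag at least $3$ are
\[
 \tilde G(t+1,s-1)=\alpha\chi_tR_0(t,s)\chi_{s-1}=\alpha R_0(t+1,s-1),
\]
up to $O(\alpha^2)$ in the same norm. Let $R_0^>$ be the part of $R_0$ with lag greater than $k$. Then
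\[
 \dot G=\alpha R_0^>+O(\alpha^2),\qquad \dot R=\alpha\Pi+O(\alpha^2),\qquad \Pi=K_0R_0^>K_0 .
\]
Insert this in (\ref{interp}) with $F=F_t$, and use $\dot m,\dot C=O(\alpha^2)$. Since $\beta^2\tanh''(\beta\mu_t)=-2\beta\mu_{t+1}\chi_t$, we find
\[
 \dot m(t+1)=\chi_t\Big[\dot m(t)+\alpha^2\sum_s\Pi(t,s)\big(\mu_s-2\beta\mu_{t+1}(C_0K_0^\top)(s,t)\big)\Big]+O(\alpha^3).
\]
The entry $\Pi(t,t-j)$ vanishes for $j\le k$. For $j>k$, as $t\to\infty$,
\[
 \Pi(t,t-j)\to\binom{j-k+1}2\chi^j,\qquad
 (C_0K_0^\top)(t-j,t)\to\frac{\mu^2}{1-\chi}+(1-\mu^2)\chi^j .
\]
We may pass to the limit in the sum because $\|\Pi\|_\lambda\le A$. Using $\sum_{j>k}\binom{j-k+1}2z^j=z^{k+1}/(1-z)^3$, every limit point of $\dot m(t)$ lies within $O(\alpha^3)$ of
\[
 \frac{\alpha^2\chi\mu}{1-\chi}\left[\frac{\chi^{k+1}}{(1-\chi)^3}\Big(1-\frac{2\beta\mu^2}{1-\chi}\Big)
 -\frac{2\chi^{2k+3}}{(1-\chi^2)^3}\right].
\]
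Since $\beta\mu^2=\beta-\chi$, this equals $-c_k\alpha^2$.

\section{Finite networks at long times}

We now fix patterns that satisfy (\ref{J1}). The aim is to show that the network forgets its state once it is close to the condensed pattern. The argument is a discrete analogue of the gradient estimates of Bakry and \'Emery \cite{BE85}. Small submatrices of the couplings have been used to prove mixing of strongly polarized spin glasses in \cite{BER26}.

\subsection{One parallel update}

Sections 4.1 and 4.2 apply to all $\alpha,T>0$, and their constants may depend on $\alpha$ and $T$. Let $P$ be the transition kernel, $\Var_\sigma$ the variance under $P(\sigma,\cdot)$, and $v_i(\sigma)=\sech^2\beta(J\sigma)_i$. Let $\partial_if$ be half the difference between the values of $f$ at $\sigma_i=1$ and $\sigma_i=-1$, and put $|\nabla f|^2=\sum_i(\partial_if)^2$. The Efron-Stein inequality reads
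\begin{equation}\label{ES}
 \Var_\sigma f\le\sum_iv_i(\sigma)\,P[(\partial_if)^2](\sigma).
\end{equation}
If $|\nabla f|^2\le a$ everywhere, then under every product measure \cite[Theorem 6.7]{BLM}
\begin{equation}\label{conc}
 \Prob(|f-\E f|>x)\le2e^{-x^2/8a}.
\end{equation}
For $v,w\in[0,1]^N$ put $D_v=\operatorname{diag}(\sqrt{v_i})$ and
\[
 d=\beta^2\max_i\sum_jJ_{ij}^2\max(v_j,w_j),\qquad
 \kappa(v,w)=e^{16d}\big(\beta\|D_vJD_w\|+4d\big)^2 .
\]

\begin{lemma}\label{step}
For large $N$ and all $f,\sigma,w$,
\[
 \sum_iw_i\,(\partial_iPf)^2(\sigma)\le\kappa(v(\sigma),w)\Var_\sigma f .
\]
\end{lemma}

\begin{proof}
Let $e_j$ be the new spin at site $j$, centred and normalized under $P(\sigma,\cdot)$. Flipping $\sigma_i$ changes $\beta h_j$ by $z_{ji}=-2\beta J_{ji}\sigma_i$, and $|z_{ji}|\le\frac15$ for large $N$. It multiplies the kernel by
\[
 \Lambda_i=\prod_j(1+a_{ji}e_j),\qquad
 a_{ji}=\frac{\tanh(\beta h_j+z_{ji})-\tanh\beta h_j}{\sqrt{v_j}} .
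\]
By (\ref{add}), $|a_{ji}|\le2\sqrt{v_j}\,|z_{ji}|$ and $|a_{ji}-\sqrt{v_j}\,z_{ji}|\le2\sqrt{v_j}\,z_{ji}^2$. The first bound gives $(a^\top a)_{ii}\le16d$. By the Cauchy-Schwarz inequality, the matrix with entries $\beta^2J_{ji}^2\sqrt{v_jw_i}$ has norm at most $d$. So the second bound gives $\|aD_w\|\le2\beta\|D_vJD_w\|+8d$.

Products of distinct $e_j$ are orthonormal. Hence the Gram matrix of the variables $\Lambda_i-1$ is at most $\sum_{n\ge1}(a^\top a)^{\circ n}/n!$ in the semidefinite order, where $\circ$ denotes the entrywise power. Indeed, the terms with repeated sites that have been added are positive semidefinite. Schur's bound for entrywise products gives
\[
 \|D_w(a^\top a)^{\circ n}D_w\|\le\|aD_w\|^2(16d)^{n-1}.
\]
So the Gram matrix of the variables $\frac12\sqrt{w_i}(\Lambda_i-1)$ has norm at most $\kappa(v,w)$. The covariances of these variables with $f$ are $\pm\sqrt{w_i}\,\partial_iPf(\sigma)$, and the claim follows.
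\end{proof}

Taking $w=\one$ and using (\ref{ES}) gives
\begin{equation}\label{rough}
 |\nabla Pf|^2(\sigma)\le A\Var_\sigma f\le A\max|\nabla f|^2 .
\end{equation}
This extends to a function of several successive configurations, with the gradient taken over all sites and times. Averaging over the last configuration multiplies $\max|\nabla f|^2$ by at most a constant. To see this, note that a flip in the previous configuration changes both the kernel and the function. The first change is controlled by (\ref{rough}), and the second by the Cauchy-Schwarz inequality and $\E\Lambda_i^2\le e^{16d}$. Earlier flips are controlled by Jensen's inequality.

\subsection{Loss of memory in a trap}

Call $\Omega\subset\{-1,1\}^N$ a \emph{trap} if there are constants $\kappa<1$ and $c>0$, independent of $N$, and a convex set $\mathcal M\subset[-1,1]^N$ such that
\begin{itemize}
\item[(i)] $\tanh(\beta J\sigma)\in\mathcal M$ for all $\sigma\in\Omega$;
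\item[(ii)] every product measure with mean in $\mathcal M$ gives $\Omega$ mass at least $1-e^{-cN}$;
\item[(iii)] $\kappa(v(\sigma'),v(\sigma))\le\kappa$ for all $\sigma,\sigma'\in\Omega$.
\end{itemize}
Suppose that at some fixed time $n$ the network lies in a trap with probability tending to one. The trap may depend on the patterns and on $\sigma(n)$. We show that Theorem \ref{short}(b) follows.

Let $f(\sigma)=N^{-1}\sum_i\sigma_i$ and $a_j=\max_{\sigma\in\Omega}\Var_\sigma P^jf$. Then $a_0\le1/N$. By (\ref{ES}) and Lemma \ref{step},
\[
 a_{j+1}\le\kappa a_j+Ne^{-cN}.
\]
By (\ref{rough}), $|\nabla P^{j+1}f|^2\le Aa_j$ on $\Omega$. For $\sigma,\sigma'\in\Omega$, join $P(\sigma,\cdot)$ to $P(\sigma',\cdot)$ by product measures whose means vary linearly. These means stay in $\mathcal M$. The derivative of an average with respect to the $i$th mean is the average of $\partial_i$, so for fixed $j$
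\[
 |P^{j+2}f(\sigma)-P^{j+2}f(\sigma')|\le2\sqrt N\,(Aa_j+Ne^{-cN})^{1/2}\le A\kappa^{j/2}+o(1).
\]
Given $x>0$, we can thus choose $\ell$ such that $P^\ell f$ varies by at most $x/9$ on $\Omega$.

The difference $m_N(t)-P^\ell f(\sigma(t-\ell))$ is a sum of $\ell$ martingale increments. By (\ref{conc}) and (\ref{rough}), its modulus exceeds $x/9$ with exponentially small probability. The probability of leaving $\Omega$ in one step is also exponentially small. A union bound gives $c'>0$ such that, with probability tending to one,
\[
 |m_N(t)-m_N(n+\ell)|\le x/3\qquad\text{for all }n+\ell\le t\le e^{c'N}.
\]
By Proposition \ref{fixed}, it follows that $|m(t)-m(n+\ell)|\le x/3$ for every $t\ge n+\ell$. The same proposition controls the times up to $n+\ell$. Together these statements give Theorem \ref{short}(b).

\subsection{Construction of the traps}

Here the constants are again independent of $\alpha$ and $T$.

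\paragraph{The case $T>T_0$.}
Choose $r$ small, and then $\alpha_0$ small compared with $r^2$. Take
\[
 \Omega=\{\sigma:|J\sigma-\mu\one|\le r\sqrt N\},\qquad
 \mathcal M=\{y:|Jy-\mu\one|\le\lambda r\sqrt N\}.
\]
By (\ref{close}), $\E(h(n)-\mu)^2\le2(\mu_n-\mu)^2+A\alpha<r^2$ for large $n$. So Proposition \ref{fixed} places $\sigma(n)$ in $\Omega$. Applied with $m_0=1$ at time $0$, it also gives $|J\one-\one|\le2\sqrt{\alpha N}$.

For $\sigma\in\Omega$, the vector $u=J\sigma-\mu\one$ has $|u_i|\le\sqrt r$ outside a set of at most $rN$ sites. We can write $\tanh(\beta J\sigma)=\mu\one+Du$ with $D$ diagonal. The numbers $D_{ii}$ and $\beta v_i(\sigma)$ lie in $[0,\beta]$, and they are at most $\chi+A\sqrt r$ outside that set. By (\ref{J1}) and (\ref{J2}), both $\|JD\|$ and $\beta\|D_{v(\sigma')}JD_{v(\sigma)}\|$ are at most $\chi+o(1)$ as $r,\alpha\to0$, and $d\le A\alpha$. This proves (i) and (iii).

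Under a product measure with mean $y$, the variable $|J(\sigma-y)|$ has mean at most $A\sqrt{\alpha N}$. It is a convex Lipschitz function of $\sigma$, so it has a Gaussian upper tail \cite[Theorem 6.10]{BLM}. This proves (ii).

\paragraph{The case $T\le T_0$.}
Put $L=\ln\beta$ and $r=T^{2+\delta/2}$. We first show that few spins are weakly held. In the effective process let
\[
 \omega_t=\Prob\big(\sigma(t)h(t)\le3LT\big)+T^4 ,
\]
so that $\Prob(\sigma(t+1)\ne\sigma(t))\le\omega_t$. We have $|h(t)-Tx(t)|\le T$ and $\Prob(|\gamma|>2L)\le2T^4$. Hence (\ref{dens}) gives $\omega_t\le3T$ for $t\ge2$.

For large $t$ the row sums of $R$ are at most $2T$. Then $h(t)-h(t-1)$ is the sum of a term bounded by $2\omega_{t-1}+4T$ and a centred Gaussian of standard deviation at most $2\sqrt{\omega_{t-1}}+4T$. Also $\sigma(t)h(t-1)\ge-T|\gamma(t-1)|$. So, outside an event of probability $4T^4$, the inequality $\sigma(t)h(t)\le3LT$ implies
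\[
 |Tx(t)|\le AL(\sqrt{\omega_{t-1}}+T)\le\iota .
\]
By (\ref{dens}), $\omega_t\le ALT^{1+\delta}(\sqrt{\omega_{t-1}}+T)$. Therefore $\limsup\omega_t\le ALT^{2+\delta}<r/8$ for small $T_0$. Fix $n$ with $\omega_n<r/8$. By Proposition \ref{fixed}, with probability tending to one, the configuration $\sigma^*=\sigma(n)$ has $\sigma_i^*(J\sigma^*)_i>3LT$ at all but $rN/8$ sites.

Let $\Omega$ be the Hamming ball of radius $rN$ about $\sigma^*$, and let $\mathcal M=\{y:y\cdot\sigma^*\ge(1-r)N\}$. Hoeffding's inequality gives (ii). For $\sigma\in\Omega$ and $|B|\le rN$, (\ref{J2}) gives
\[
 \sum_{i\in B}(J\sigma-J\sigma^*)_i^2\le Ar^2\ln(e/r)\,N .
\]
Since $r\ln(e/r)=o(T^2)$, at most $rN/8$ fields change by more than $T$. Thus $\sigma_i^*(J\sigma)_i\ge2LT$ outside a set of $rN/4$ sites. Outside that set $v_i(\sigma)\le4T^4$, and the new spin differs from $\sigma_i^*$ with probability at most $T^4\le r/4$. This proves (i). By (\ref{J2}), both $d$ and $\beta^2\|D_{v(\sigma')}JD_{v(\sigma)}\|^2$ are at most $A(\beta^2r\ln(e/r)+T^2)$. This is small when $T_0$ is small, which proves (iii) and completes the proof of Theorem \ref{short}.

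\section{Long memory at low temperature}

In this section $\alpha,T>0$ and $m_0\in[0,1]$ are arbitrary, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The proof compares two facts. The spin always depends appreciably on the Gaussian noise. Yet at long times a stability inequality limits the part of this dependence that recent fields can supply.

\subsection{Dependence on the Gaussian noise}

Gaussian partial integration gives $\E\sigma(t)\phi(s)=\sqrt\alpha\,(RC)(t,s)$. So $\sqrt\alpha\,(R\phi)(t)$ is the projection of $\sigma(t)$ onto the span of $\phi$, and its norm is at most $\sqrt{1-m(t)^2}$. The processes $\sigma$ and $\phi$ have the same second moments. Using Lemma \ref{pos} for the lower bound, we obtain
\begin{equation}\label{L2}
 \|\alpha(R\sigma)(t)\|_2\le\sqrt\alpha,\qquad
 \sqrt\alpha\le\|\sqrt\alpha\,\eta(t)\|_2\le\sqrt\alpha+\sqrt{1-m(t)^2}.
\end{equation}

These bounds show that the pattern is retrieved when $\alpha$ and $T$ are small. If $m(t)\ge\frac34$, then $\sigma(t+1)=-1$ requires one of the three random terms in $h(t)+T\gamma(t)$ to be at most $-\frac14$. Hence
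\[
 1-m(t+1)\le32\alpha+2e^{-\beta/2}+2\exp\Big[-\tfrac1{32}\big(\sqrt\alpha+\sqrt{1-m(t)^2}\big)^{-2}\Big].
\]
For fixed $m_0>0$ we have $m(1)\to1$ as $\alpha,T\to0$, and by induction $\inf_{t\ge1}m(t)\to1$.

\begin{lemma}\label{lower}
The standard Gaussian variable $Z=\eta(t)/\|\eta(t)\|_2$ satisfies $\E[\sigma(t+1)Z]\ge\varrho$.
\end{lemma}

\begin{proof}
Condition on $\sigma(0)$, on $\gamma$ and on the part of $\phi$ orthogonal to $Z$. By Lemma \ref{pos}, every $\phi(s)$ is then nondecreasing in $Z$, and so is $\Theta=\alpha(R\sigma)(t)$. Hence $\sigma(t+1)=\sgn(Z-z_*)$ with a threshold $z_*$ independent of $Z$.

If $Z>z_*$, monotonicity of $\Theta$ gives
\[
 m(t)+T\gamma(t)+\Theta(Z)+\sqrt\alpha\,\|\eta(t)\|_2\,z_*\ge0 .
\]
If $Z<z_*$, the reverse inequality holds. In both cases
\[
 |z_*|\le\max\Big(|Z|,\ \frac{1+T|\gamma(t)|+|\Theta|}{\sqrt\alpha}\Big).
\]
By (\ref{L2}) and $\E\gamma^2=\pi^2/12<1$, we get $\E z_*^2\le1+(1+T+\sqrt\alpha)^2/\alpha$. Finally $\E[\sigma(t+1)Z]=\sqrt{2/\pi}\,\E e^{-z_*^2/2}$, and Jensen's inequality gives the claim.
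\end{proof}

\subsection{Local equilibrium}

The next lemma adapts the idea of Cugliandolo, Dean and Kurchan \cite{CDK97} that entropy production bounds the violation of the fluctuation-dissipation relation.

\begin{lemma}\label{loc}
Let $\Psi$ be a function of $\ell+1$ spins and put $\Psi_t=\Psi(\sigma(t),\dots,\sigma(t+\ell))$. As $t\to\infty$,
\[
 \E\Psi_{t+1}-\E\Psi_{t-1}\to0,\qquad
 \E\big[\Psi_{t+1}\,(\sigma(t-1)-\tanh\beta h(t))\big]\to0 .
\]
\end{lemma}

\begin{proof}
Consider the finite network, with patterns satisfying (\ref{J1}). It is reversible for $\pi(\sigma)\propto\prod_i\cosh\beta(J\sigma)_i$ \cite{P84}. Let $\mathcal D_t$ be the relative entropy of the law of $\sigma(t)$ with respect to $\pi$. Then $0\le\mathcal D_t\le N(\ln2+\beta\|J\|)$. By the chain rule and reversibility, $\mathcal D_{t-1}-\mathcal D_t$ is the mean relative entropy of the law of $\sigma(t-1)$ given $\sigma(t)$, with respect to $P(\sigma(t),\cdot)$. Let $e_t$ be the lower limit, as $N\to\infty$, of the pattern average of $(\mathcal D_{t-1}-\mathcal D_t)/N$ on the event (\ref{J1}). Fatou's lemma gives $\sum_te_t<\infty$, so $e_t\to0$.

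If $|\nabla g|^2\le A/N$, then (\ref{conc}) and the entropy inequality give
\[
 |\E g(\sigma(t-1))-\E\,Pg(\sigma(t))|\le A\sqrt{(\mathcal D_{t-1}-\mathcal D_t)/N}.
\]
By the Markov property, $g$ may also depend on the configurations after time $t$, regarded as parameters.

For the first claim, let $g(\sigma)$ be the mean of the site average of $\Psi$ along the path started at $\sigma$. Its gradient is bounded as required, by the extension of (\ref{rough}). For the second claim, take
\[
 g(\sigma)=N^{-1}\sum_i\sigma_i\,\Psi(\sigma_i(t+1),\dots,\sigma_i(t+1+\ell)).
\]
By Proposition \ref{fixed}, both expressions in the lemma are then $O(\sqrt{e_t})$.
\end{proof}

Choose even times $s_n\to\infty$ along which the processes $(\sigma(s_n+u),\tanh\beta h(s_n+u))_{u\in\mathbb Z}$ converge in law. By Lemma \ref{loc}, the limiting spin process is invariant under a shift by two. Let $M_0$ and $M_1$ be its ergodic averages over even and odd times. Each is an $L^2$ limit both of forward and of backward averages. Put
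\[
 \psi_a=1-M_a^2,\qquad Q_a=\E\psi_a^2,\qquad
 H_a(u,v)=\beta\,\E[\psi_a\sigma(u)\zeta(v)]\quad(v<u).
\]
Approximating $M_a$ from the past and using (\ref{pivot}) shows that $H_a\ge0$. Approximating it from the future and using Lemma \ref{loc} shows that
\[
 H_a(u,v)=\beta\,\E\big[\psi_a\sigma(u)(\sigma(v+1)-\sigma(v-1))\big].
\]
The sums over odd lags and over even lags telescope. Their partial sums are monotone, so their limits equal their Ces\`aro limits. Let $u$ have parity $a$. Given the invariant events, $\sigma(u)$ has mean $M_a$ and variance $\psi_a$. Hence
\begin{align}
 \sum_{u-v\text{ odd}}H_a(u,v)&=\beta\,\E[\psi_a(1-\sigma(u)M_a)]=\beta Q_a,\label{odd}\\
 \sum_{u-v\text{ even}}H_a(u,v)&=\beta\,\E[\psi_a(\sigma(u)-M_a)(\sigma(u-1)-M_{1-a})]
 \le\beta Q_a^{3/4}Q_{1-a}^{1/4}.\label{even}
\end{align}
The last step uses the conditional Cauchy-Schwarz inequality and then H\"older's inequality.

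\subsection{A stability inequality}

The following bound has the form of the stability conditions of \cite{AT78,Pl82}. We derive it from the dynamics, without assuming convergence or short memory.

\begin{proposition}\label{AT}
$\sqrt{Q_0Q_1}\le T^2/\alpha$.
\end{proposition}

\begin{proof}
Fix $s=s_n$, and restrict all matrices to the window $\{s+1,\dots,s+L\}$. Let $\mathcal F$ be generated by $\sigma(0)$, by $\phi(0),\dots,\phi(s)$ and by $\gamma(0),\dots,\gamma(s-1)$. The process $\tilde\phi=\phi-\E[\phi|\mathcal F]$ is independent of $\mathcal F$. Let $\tilde C$ be its covariance.

For a vector $c$ supported in the window, $c^\top\tilde Cc$ is the squared $L^2$ distance from $c\cdot\phi$ to the span of $\phi(0),\dots,\phi(s)$. It therefore equals the squared distance from $c\cdot\sigma$ to the span of $\sigma(0),\dots,\sigma(s)$. These spins are $\mathcal F$-measurable, so
\[
 c^\top\tilde Cc\ge\|X\|_2^2,\qquad X=c\cdot\sigma-\E[c\cdot\sigma|\mathcal F].
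\]

Let $\psi\ge0$ be bounded and $\mathcal F$-measurable with $\E\psi^2=1$. Put $H(u,v)=\E[\psi\,\Gamma_v\sigma(u)]\ge0$. We project $X$ onto two families. The variables $\psi\tilde\phi(w)$ have Gram matrix $\tilde C$, and conditional partial integration gives $\E[X\psi\tilde\phi(w)]=\sqrt\alpha\,(c^\top HK\tilde C)(w)$. The variables $\psi\zeta(v)$ are orthogonal with norms at most one, and (\ref{pivot}) gives $\E[X\psi\zeta(v)]=T(c^\top H)(v)$. Hence
\[
 \tilde C\succeq\alpha\,HK\tilde CK^\top H^\top,\qquad \tilde C\succeq T^2HH^\top .
\]
Apply the first inequality $j-1$ times and the second once, with possibly different weights $\psi$ and corresponding matrices $H^{(1)},\dots,H^{(j)}$. All these matrices are nonnegative, $K\ge I$ entrywise, and $\tilde C(u,u)\le1$. For $u=s+L$ we obtain
\begin{equation}\label{prod}
 1\ge\frac{\alpha^{j-1}T^2}L\Big(\sum_v(H^{(1)}\cdots H^{(j)})(u,v)\Big)^2 .
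\end{equation}

We may assume $Q_0Q_1>0$. Given $\vartheta\in(0,1)$, (\ref{odd}) provides $\ell$ such that the odd lags up to $\ell$ contribute at least $\vartheta\beta Q_a$, for both parities. Take $j$ even and $L=2j\ell$. Use alternately the weights $\psi_0/\sqrt{Q_0}$ and $\psi_1/\sqrt{Q_1}$. To justify this, first use normalized weights built from finite averages of spins before time $s$, then let $n\to\infty$, and then let the length of the averages grow.

An odd lag changes the parity. So the row sum in (\ref{prod}) is at least $(\vartheta\beta)^j(Q_0Q_1)^{j/4}$. Taking $j$th roots and letting $j\to\infty$ gives $\alpha\vartheta^2\beta^2\sqrt{Q_0Q_1}\le1$. Now let $\vartheta\to1$.
\end{proof}

\subsection{The response to the distant past}

We now prove Theorem \ref{long}. Choose the parity $a$ for which $Q_a$ is smaller. By Proposition \ref{AT}, (\ref{odd}) and (\ref{even}), for $u$ of that parity,
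\begin{equation}\label{small}
 \E\psi_a\le\nu,\qquad \sum_{v<u}H_a(u,v)\le2\beta\sqrt{Q_0Q_1}\le\frac{2T}\alpha .
\end{equation}
Let $u_0=s_n+a$, and let $Y$ be the average of $\sigma(u)$ over $\mathcal I=\{u_0+2,u_0+4,\dots,u_0+2L\}$. Let $Z$ be the variable of Lemma \ref{lower} with $t=u_0-1$. We use the increasing function
\[
 f(y)=\tfrac12(3y-y^3),\qquad f'(y)=\tfrac32(1-y^2),\qquad |y|\le1 .
\]
Limits are taken first as $n\to\infty$ and then as $L\to\infty$. Since $\Gamma_vf(Y)\ge0$, partial integration and (\ref{L2}) give
\begin{equation}\label{stein}
 \E[f(Y)Z]=\sqrt\alpha\sum_v\Cov(\eta(v),Z)\,\E\,\Gamma_vf(Y)\le(1+\sqrt\alpha)\sum_v\E\,\Gamma_vf(Y).
\end{equation}

Consider first the left-hand side. As $yf(y)\ge y^2$,
\[
 \E|f(Y)-\sigma(u_0)|=1-\E[\sigma(u_0)f(Y)]\longrightarrow1-\E[M_af(M_a)]\le\E\psi_a\le\nu .
\]
Any variable with $|X|\le2$ satisfies $|\E XZ|\le z\,\E|X|+2e^{-z^2/2}$ for all $z>0$. Take $X=f(Y)-\sigma(u_0)$ and $z=\sqrt{2\ln(1/\nu)}$. Lemma \ref{lower} then gives
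\begin{equation}\label{left}
 \liminf\E[f(Y)Z]\ge\varrho-\nu\big(2+\sqrt{2\ln(1/\nu)}\big).
\end{equation}

For the right-hand side, split $Y^{v+}-Y^{v-}=Y_{\rm near}+Y_{\rm far}$ into the contributions of the times $u\le v+k$ and $u>v+k$. Both are nonnegative, and $Y_{\rm near}\le2k/L$. The actual value $Y$ is an endpoint of $[Y^{v-},Y^{v+}]$. On the subinterval of length $Y_{\rm near}$ next to $Y$ we have $f'\le f'(Y)+6k/L$, and elsewhere $f'\le\frac32$. So
\[
 f(Y^{v+})-f(Y^{v-})\le\tfrac32Y_{\rm far}+\big(f'(Y)+6k/L\big)Y_{\rm near}.
\]
Multiply by $\frac\beta2\sech^2\beta h(v)$, average and sum over $v$. This gives
\[
 \sum_v\E\,\Gamma_vf(Y)\le\frac32\max_{u\in\mathcal I}\Delta_k(u)
 +\frac1L\sum_{u\in\mathcal I}\ \sum_{v=u-k}^{u-1}\E\Big[\Big(f'(Y)+\frac{6k}L\Big)\Gamma_v\sigma(u)\Big].
\]

Let $Y'$ be the average of the last $L$ spins of parity $a$ before time $u_0-k$. Since $0\le\Gamma_v\sigma(u)\le\beta$, replacing $f'(Y)+6k/L$ by $f'(Y')$ costs at most $\beta k(3\E|Y-Y'|+6k/L)$. This vanishes in the limit, because both averages tend to $M_a$. The variable $Y'$ does not depend on the $\gamma(v)$ that occur in the sum. So, by (\ref{pivot}), each term becomes $\beta\E[f'(Y')\sigma(u)\zeta(v)]$. After $n\to\infty$, and with times counted from $s_n$, this differs from $\frac32H_a(u,v)$ by at most $6\beta\E|Y'-M_a|$. By (\ref{small}) and $H_a\ge0$ we conclude that
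\begin{equation}\label{right}
 \limsup\sum_v\E\,\Gamma_vf(Y)\le\frac32\limsup_{t\to\infty}\Delta_k(t)+\frac{3T}\alpha .
\end{equation}
The inequalities (\ref{stein}), (\ref{left}) and (\ref{right}) give the bound of Theorem \ref{long}.

For fixed $\alpha$, the terms subtracted in that bound vanish as $T\to0$, while $\varrho$ has a positive limit. For $T\le e^{-(1+\varepsilon)/2\alpha}$ and $\alpha\to0$, they are exponentially smaller than $\varrho=e^{-(1+o(1))/2\alpha}$. This proves the last two statements of the theorem.

\section{Concluding remarks}

At small loading, the memory of the Little-Hopfield model during retrieval changes from short to long at $T=\exp[-(1+o(1))/2\alpha]$. Above this temperature the SNA gives the overlap of a large network to within $O(\alpha^2)$ for an exponentially long time, and at fixed $T$ its long-time error is $c_2\alpha^2+O(\alpha^3)$. This proves, in that range, the accuracy observed in \cite{BBV}. Below this temperature the fast decay of the response invoked there fails, although retrieval succeeds. At sufficiently low temperature it fails for every loading and initial overlap, including those that lead to spin-glass behaviour.

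Several points remain open. We have not evaluated $\alpha_0$, so Theorem \ref{short} does not certify particular values such as $\alpha=0.1$. The threshold is determined only to leading exponential order, and we expect it to be exactly the de Almeida-Thouless line. Theorem \ref{long} concerns the response and gives no lower bound on the error in the overlap. Finally, the arguments cover arbitrarily small positive temperatures but not $T=0$ itself.

\end{document}
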